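# A Short Proof of Descent for the Constrained Sequential Linear Quadratic Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of the theorem of Rodriguez and Sideris that a nonzero constrained sequential linear quadratic step is a descent direction for an exact penalty function, under their conditions on the weights and the penalty parameter. The proof compares the slopes of one parabola at two points. It uses no co-states and no nonsmooth calculus, and it needs no multipliers for the relaxed subproblem. The resulting estimate is sharp. The constant printed in the original theorem can fail when the cost has state-control cross terms, and is recovered under a stronger condition on the weights that can always be enforced. The convergence theorem, originally stated without proof, is also derived, with a corrected line search and an added boundedness assumption on the weights.**

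## I. Introduction

Nonlinear optimal control problems are often solved through a sequence of linear quadratic approximations. To work from a poor initial guess, such a method must produce steps that decrease a merit function. Without path constraints, the cost itself serves this purpose [2], [3]. With path constraints, Rodriguez and Sideris [1] add a multiple of the largest constraint violation. Their main result [1, Theorem 2.2] is that the step of their Constrained Sequential Linear Quadratic (CSLQ) algorithm is a descent direction for this penalty function.

Existing proofs of such results are of two kinds. *Multiplier* proofs go back to Pshenichnyi [4] and Han [5]; see [6, Ch. 4], and [7, Lemmas 3.2–3.5] for a recent instance. They multiply the optimality system of the subproblem by the step and apply complementarity. The proof in [1] is of this kind. It also telescopes the co-state equations, separates the constraints by sign, and tracks a co-state and a multiplier for the slack variable. *Convex-composite* proofs [8], [9] bound the directional derivative of the penalty function by the decrease of a nonsmooth convex model. In the present setting, they need an exact penalization argument to cover the unrelaxed subproblem. They also need a subgradient or strong convexity inequality, since comparison with the zero step alone loses a factor of two.

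In this paper, we instead restrict the smooth subproblem cost to a single line segment. The segment joins the zero step, with slack equal to the current violation, to the computed solution. Along it the cost is a parabola. The initial slope of this parabola bounds the slope of the penalty function, and its final slope is nonpositive. These two facts give the theorem. One inequality both estimates the constraint violation and shows that the segment is feasible for the relaxed subproblem, so the optimality system of that subproblem is never needed.

The ingredients are classical. The inequality just mentioned is the usual convexity estimate for linearized constraints, which also appears in [1, (33)]. The sign of the final slope is the minimum principle in the relaxed case, and one line of the calculation of [4], [5] in the unrelaxed case. The contribution is the shorter argument and the correction of [1]; the estimate itself is of a standard form in nonlinear programming.

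Section II states the problem and the algorithm and proves the results. Section III shows by examples why two statements of [1] must be amended.

## II. Problem Formulation and Main Results

Consider the problem

$$\min\quad J=\psi(x(N))+\sum_{n=0}^{N-1}L(x(n),u(n),n)\tag{1a}$$

$$\text{subject to}\quad x(n+1)=f(x(n),u(n),n),\quad x(0)=x_0,\tag{1b}$$

$$\phi(x(m),u(m),m)\le 0,\quad m\in\mathcal C_{xu},\tag{1c}$$

with continuously differentiable data. Constraints on $x(N)$ alone may be included in (1c).

By (1b), the states are continuously differentiable functions of the control sequence $U$. Substituting them, we write $J(U)$ for the cost and $\Phi(U)$ for the vector of all constraint values. For $\rho>0$, the penalty function is

$$M(U)=J(U)+\rho V(U),\qquad V(U)=\max\{0,\ \max_i\Phi_i(U)\}.\tag{2}$$

Below, $e$ is a vector of ones, vector inequalities are componentwise, and $\succeq$ is the semidefinite order.

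### A. Formulation of the CSLQ Algorithm

Fix $U$, and let $A(n)=f_x$ and $B(n)=f_u$ along its trajectory. A control variation $\bar U=(\bar u(0),\dots,\bar u(N-1))$ determines a state variation by

$$\bar x(n+1)=A(n)\bar x(n)+B(n)\bar u(n),\qquad \bar x(0)=0.\tag{3}$$

The quadratic part of the subproblem cost is described by the symmetric matrix $H$ for which

$$\bar U^TH\bar U=\bar x^T(N)Q(N)\bar x(N)+\sum_{n=0}^{N-1}\begin{bmatrix}\bar x(n)\\ \bar u(n)\end{bmatrix}^TW(n)\begin{bmatrix}\bar x(n)\\ \bar u(n)\end{bmatrix},\qquad W(n)=\begin{bmatrix}Q(n)&K(n)\\K^T(n)&R(n)\end{bmatrix}.\tag{4}$$

In [1], $Q(N)=\psi_{xx}$, and $W(n)$ is the Hessian of $L$ plus a shift $\epsilon(n)I$. We allow any symmetric weights such that, for a fixed $\epsilon_0>0$,

$$R(n)\succeq\epsilon_0I,\qquad W(n)\succeq0,\qquad Q(N)\succeq0.\tag{5}$$

By the Schur complement criterion, these are exactly the conditions [1, (3)–(5)].

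Put $g=\nabla J(U)$, $r=\Phi(U)$ and $G=\Phi'(U)$. Since (3) is the derivative of (1b), the chain rule shows that the linear cost terms $\psi_x\bar x(N)+\sum_n(L_x\bar x(n)+L_u\bar u(n))$ equal $g^T\bar U$. Likewise, the linearized constraint values $\phi+\phi_x\bar x+\phi_u\bar u$ form the vector $r+G\bar U$. The subproblem of [1] therefore reads

$$\min\quad \bar J(\bar U,\xi)=g^T\bar U+\tfrac12\bar U^TH\bar U+\rho\xi\qquad\text{subject to}\quad r+G\bar U\le\xi e.\tag{6}$$

In **Case (a)** the slack is fixed at $\xi=0$. In **Case (b)**, the relaxed subproblem, $\xi\ge0$ is a variable.

Case (a) is a convex quadratic program. Hence $\bar U$ solves it if and only if there is a multiplier $\bar\mu$ with

$$g+H\bar U+G^T\bar\mu=0,\qquad \bar\mu\ge0,\qquad r+G\bar U\le0,\qquad \bar\mu^T(r+G\bar U)=0.\tag{7}$$

The constraint multipliers used in [1] satisfy (7). Indeed, the co-state and control equations there say that the Lagrangian is stationary, and its co-state terms vanish identically on variations obeying (3).

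With stopping tests omitted, the algorithm is as follows.

**Step 0:** Choose $U_0$, $\rho_0>0$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. Set $k=0$.

**Step 1:** Form (6) at $U_k$, with $\rho=\rho_k$ and weights satisfying (5).

**Step 2:** If Case (a) is feasible, solve it for $\bar U_k,\bar\mu_k$ and set $\rho_{k+1}=\max\{\rho_k,\ e^T\bar\mu_k+\epsilon_0\}$. Otherwise, solve Case (b) for $\bar U_k$ and set $\rho_{k+1}=\rho_k$.

**Step 3:** With $\rho=\rho_{k+1}$ in (2), let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$M(U_k)-M(U_k+\alpha\bar U_k)\ge\sigma\alpha\tau_k,\qquad \tau_k=\min\{\epsilon_0\|\bar U_k\|^2,\ \bar U_k^TH_k\bar U_k\}.\tag{8}$$

Set $U_{k+1}=U_k+\alpha_k\bar U_k$, increase $k$ by one, and return to Step 1. ∎

The test in [1] uses $\tau_k=\epsilon_0\|\bar U_k\|^2$, which under (5) alone can reject every step length (Section III-A). The two tests coincide if the weights also satisfy

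$$W(n)\succeq\begin{bmatrix}0&0\\0&\epsilon_0I\end{bmatrix},\qquad n=0,\dots,N-1,\tag{9}$$

because (4) then gives $H\succeq\epsilon_0I$. Condition (9) follows from (5) when $K(n)=0$. In general, it is obtained by adding $\epsilon_0$ to any shifts $\epsilon(n)$ for which (5) holds.

### B. Properties of the CSLQ Algorithm

**Lemma 2.1:** *Under (5), $H$ is positive definite.*

*Proof:* Let $\bar U\ne0$, and let $n$ be the first time at which $\bar u(n)\ne0$. Then $\bar x(n)=0$ by (3), so the term of (4) at time $n$ is $\bar u^T(n)R(n)\bar u(n)>0$. All other terms are nonnegative. ∎

We now come to the main result, whose hypotheses are those of [1, Theorem 2.2].

**Theorem 2.2:** *Assume (5), and let $(\bar U,\xi)$ solve (6) with $\bar U\neq0$. In Case (a), assume also that $\rho\ge e^T\bar\mu$. Then, as $\alpha\downarrow0$,*

$$M(U+\alpha\bar U)\le M(U)-\alpha\,\bar U^TH\bar U+o(\alpha),\tag{10}$$

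*and $\bar U$ is a descent direction for $M$. If $\bar U^TH\bar U\ge\epsilon_0\|\bar U\|^2$, in particular if (9) holds, then*

$$M(U+\alpha\bar U)\le M(U)-\alpha\epsilon_0\sum_{n=0}^{N-1}\bar u^T(n)\bar u(n)+o(\alpha).\tag{11}$$

*Proof:* For $0\le t\le1$, let $s(t)=(1-t)V(U)+t\xi\ge0$. Since $r\le V(U)e$,

$$r+tG\bar U=(1-t)r+t(r+G\bar U)\le s(t)e.\tag{12}$$

Consider the parabola

$$p(t)=\bar J(t\bar U,s(t))=t\,g^T\bar U+\tfrac12t^2\,\bar U^TH\bar U+\rho s(t).$$

By (12) and the differentiability of $\Phi$, we have $V(U+\alpha\bar U)\le s(\alpha)+o(\alpha)$. Together with $J(U+\alpha\bar U)=J(U)+\alpha g^T\bar U+o(\alpha)$, this gives

$$M(U+\alpha\bar U)\le M(U)+\alpha p'(0)+o(\alpha).$$

Since $p'(0)=p'(1)-\bar U^TH\bar U$, estimate (10) follows once $p'(1)\le0$.

In Case (b), the point $(t\bar U,s(t))$ is feasible by (12) and optimal at $t=1$, so $p'(1)\le0$. In Case (a), (7) gives

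$$p'(1)=(g+H\bar U)^T\bar U-\rho V(U)=\bar\mu^Tr-\rho V(U)\le(e^T\bar\mu-\rho)V(U)\le0.$$

This proves (10). Descent follows from Lemma 2.1, and (11) is immediate from (10). ∎

Inequality (11) is printed as [1, (23)] under (5) alone, and in that form it is false (Section III-A). The argument in [1] leads to (10) through its equation (38), and then bounds the quadratic terms below by $\epsilon_0\|\bar U\|^2$. That last step is justified by (9) but not by (5). Thus Theorem 2.2 gives the descent conclusion under the original hypotheses, and the printed constant whenever that step is valid.

The next result is [1, Theorem 2.3], with the test (8) and an explicit boundedness assumption. That assumption holds if $L$ and $\psi$ are twice continuously differentiable and the weights are chosen as in [1] with bounded shifts. It cannot simply be dropped (Section III-B). The proof uses the classical continuity argument for descent algorithms [10], [11].

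**Theorem 2.3:** *Let $U_k$ be generated by Steps 0–3. Assume that $\rho_k=\bar\rho$ for all large $k$, that Case (a) is feasible for all $k$ in an infinite set $\mathcal K$, and that the weights are bounded along every convergent subsequence of $U_k$. Then every limit point $U^*$ of $\{U_k\}_{k\in\mathcal K}$ satisfies the first order necessary conditions for (1).*

*Proof:* Each line search terminates, by Theorem 2.2 if $\bar U_k\ne0$ and trivially otherwise. For large $k$ the function $M$ is fixed, and $M(U_k)$ is nonincreasing with a subsequence tending to $M(U^*)$. Hence

$$M(U_k)-M(U_{k+1})\to0.\tag{13}$$

Step 2 gives $\bar\mu_k\ge0$ and $e^T\bar\mu_k\le\bar\rho$ for large $k\in\mathcal K$. We may therefore choose a subsequence of $\mathcal K$ along which $U_k\to U^*$, $\bar\mu_k\to\mu^*$, and the weights converge. The limiting weights satisfy (5), so $H_k\to H^*$ with $H^*$ positive definite by Lemma 2.1. Consequently,

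$$\bar U_k=-H_k^{-1}(g_k+G_k^T\bar\mu_k)$$

has a limit $\bar U^*$, and $\tau_k$ has a limit $\tau^*$. The pair $(\bar U^*,\mu^*)$ satisfies (7) at $U^*$, and $e^T\mu^*\le\bar\rho$.

Suppose that $\bar U^*\ne0$. Then $0<\tau^*\le\bar U^{*T}H^*\bar U^*$, and Theorem 2.2 provides a fixed $\alpha=\beta^l$ such that

$$M(U^*)-M(U^*+\alpha\bar U^*)>\sigma\alpha\tau^*.$$

By continuity, this $\alpha$ passes (8) for all large $k$ in the subsequence. For those $k$ we have $\alpha_k\ge\alpha$, and so $M(U_k)-M(U_{k+1})\ge\sigma\alpha\tau_k\to\sigma\alpha\tau^*>0$. This contradicts (13).

Thus $\bar U^*=0$, and (7) becomes

$$\nabla J(U^*)+\Phi'(U^*)^T\mu^*=0,\qquad\mu^*\ge0,\qquad\Phi(U^*)\le0,\qquad\mu^{*T}\Phi(U^*)=0.\tag{14}$$

To write (14) in co-state form, put $\ell_n=L+\mu^{*T}(n)\phi$ for $n<N$ and $\ell_N=\psi+\mu^{*T}(N)\phi$, omitting absent constraints. Along the trajectory of $U^*$, define

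$$\lambda^*(N)=\nabla_x\ell_N,\qquad\lambda^*(n)=\nabla_x\ell_n+A^T(n)\lambda^*(n+1).$$

By the chain rule, the gradient of $J+\mu^{*T}\Phi$ with respect to $u(n)$ is $\nabla_u\ell_n+B^T(n)\lambda^*(n+1)$. It vanishes by (14), which is the control equation. ∎

## III. Examples

Both examples have scalar states and controls, $x_0=0$, $\psi=0$, $\epsilon_0=1$ and no path constraints. Hence $M=J$, Case (a) applies, and the condition on $\rho$ holds trivially.

### A. A Cost with a Cross Term

Let $N=2$ and $x(n+1)=c\,u(n)$ with $c>0$, and take

$$L(x,u,0)=u^4-u,\qquad L(x,u,1)=u^4+xu.$$

At $U=0$, the shifts $\epsilon(0)=\epsilon(1)=1$ give

$$W(0)=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad W(1)=\begin{bmatrix}1&1\\1&1\end{bmatrix},$$

so (5) holds. The subproblem minimizes

$$-\bar u(0)+\tfrac12\bar u(0)^2+\tfrac12\big(c\,\bar u(0)+\bar u(1)\big)^2.$$

Its solution is $\bar U=(1,-c)$, for which $\bar U^TH\bar U=1$ and $\|\bar U\|^2=1+c^2$. Direct substitution gives

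$$M(\alpha\bar U)-M(0)=-\alpha-c^2\alpha^2+(1+c^4)\alpha^4.$$

The initial slope is $-1$. Thus (10) is attained, while (11), which requires a slope of at most $-(1+c^2)$, fails. Since $c$ is arbitrary, no positive constant depending only on $\epsilon_0$ can replace $\epsilon_0$ in (11) under (5) alone.

The line search is affected as well. With $y=c\alpha>0$,

$$\frac{M(0)-M(\alpha\bar U)}{\alpha}\le1+c(y-y^3)\le1+c.$$

The test of [1] therefore rejects every $\alpha>0$ as soon as $\sigma(1+c^2)>1+c$, for instance when $\sigma=\frac14$ and $c=5$.

### B. Unbounded Weights

Let $N=1$, $f=0$, $L=\frac12u^2$ and $U_0=1$. At iteration $k$, use the shift $2^{k+2}-1$. Then (5) and (9) hold, and $\bar U_k=-2^{-k-2}U_k$. The unit step lowers $M$ by $(2^{k+2}-\frac12)\bar U_k^2$, so it is accepted. Therefore

$$U_k=\prod_{j=0}^{k-1}\big(1-2^{-j-2}\big)\ge1-\sum_{j\ge0}2^{-j-2}=\tfrac12.$$

The iterates decrease to a nonzero limit, whereas the only stationary point is $0$. Every assumption of Theorem 2.3 holds except the boundedness of the weights.
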